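\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,float,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\col}{\mathrm{col}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{Execution-time-certified and Infeasibility-detecting QP\\
with a Constant Number of Matrix Inversions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller that solves a quadratic program (QP) online needs an operation count that is known before the data arrive. The EIQP solver of Wu, Xiao, and Braatz gives such a count for convex QPs that may be infeasible. It takes $\Theta(\sqrt n\log(n/\epsilon))$ matrix factorizations, for $n$ constraints and tolerance $\epsilon$. This article shows that, for any $\rho>1$, the same tolerance is reached on the same homogeneous model in \textit{exactly} $\lceil\log(\frac{n+1}{\epsilon})/\log\rho\rceil$ iterations. Each iteration is deterministic and consists of one $n\times n$ matrix inversion and a fixed number, $O(\rho n^2\log(\rho n))$, of other operations. Since $\rho$ can be a power of $n$, a constant number of inversions gives any inverse-polynomial tolerance. If matrices can be multiplied in $O(n^\omega)$ operations with $\omega>2$, the total cost is $O(n^\omega(1+\log(1/\epsilon)/\log n))$, with no hidden logarithmic factor. With classical arithmetic and fixed $\epsilon$, two iterations and $(2+o(1))n^3$ operations suffice as $n$ grows. For small problems, a change of the right-hand side in the Newton system of EIQP is shown to raise its rate constant from $0.414213$ to $\sqrt2$.
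\end{abstract}

\section{Introduction}
Model predictive control (MPC) and safety filters built on control barrier functions compute each control input from a QP. The data of that QP change from one sample to the next, and its constraints can become inconsistent. The solver must therefore deliver a solution of prescribed accuracy, or a report of infeasibility, within a number of floating-point operations ([flops]) that does not depend on the data. Such a count is an \textit{execution time certificate}.

For a linear system, the certificate is the cost of one factorization. It is natural to ask, as in \cite{wu2025cubic}, whether a QP can be certified at the same order of cost. This article shows that it can, at every tolerance that is inverse polynomial in the dimension, for both classical and fast matrix multiplication.

\subsection{Related work}
An interior-point method (IPM) with an exact, data-independent iteration count was given for box-constrained QP in \cite{wu2025direct}. The EIQP solver \cite{eiqp} covers all convex QPs by working on the homogeneous model of Andersen and Ye \cite{andersen}. Its main theorem \cite[Thm.\ 1]{eiqp} states that the residual and the complementarity gap of that model are at most $\epsilon$ after exactly
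\begin{equation}\label{eq:eiqp}
\left\lceil\frac{\log(\frac{n+1}{\epsilon})}{-\log(1-\frac{0.414213}{\sqrt{n+1}})}\right\rceil
\end{equation}
iterations, each requiring an LU factorization.

Replacing factorizations by rank-one updates lowers the cost to $O(n^3)$ per digit of accuracy. This is classical for monotone complementarity problems \cite{kmy}, and \cite{wu2025cubic} derives a data-independent $O(n^3\log(n/\epsilon))$ certificate of this kind for box-constrained QP. For linear programming (LP), Anstreicher \cite{anstreicher} saved a further factor $\log n$ by combining such updates with conjugate gradients. His result is the precedent for the logarithmic saving obtained here, but it concerns LP and the exponent $3$.

With fast matrix multiplication, LP was brought close to the cost of a matrix product in \cite{cls} and, deterministically, in \cite{brand}. The closest work is by Jiang, Kyng, and Z\"ocklein \cite{jkz}. Their LP algorithm inverts one matrix, reduces the gap by a constant factor, and recenters by randomized coordinate mirror descent in $O(n^2\log^4n)$ expected time. The bounds in \cite{cls,brand,jkz} all multiply the cost of a matrix product by at least $\log(n/\epsilon)$, which is unbounded in $n$ even for fixed $\epsilon$. A recent strongly polynomial LP bound \cite{strong} has no dependence on $\epsilon$, but has degree $50$.

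Several ingredients below are borrowed. The plan of following one inversion by cheap coordinate steps along the hyperbolas $x_is_i=\text{const}$, controlled by an $\ell_1$ bound, is from \cite{jkz}. Evaluating the resolvent of the homogeneous model through a scalar quadratic equation is due to O'Donoghue \cite{odonoghue}. The multiplicative update and its $\cosh$ potential are those of exponentiated-gradient methods \cite{kivinen}, and holding a value until a trigger fires is the principle of event-triggered control \cite{tabuada}. The new part is a deterministic refresh rule whose total work is nearly \textit{linear} in the factor by which the gap is reduced. This makes a polynomially large factor affordable.

\subsection{Contributions}
This article keeps the model, the scaling, the initial point, and the stopping tolerance of \cite{eiqp}, and
\begin{itemize}
\item[1)] replaces \eqref{eq:eiqp} by the \textit{exact} and \textit{data-independent} count
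\[
\mathcal N=\left\lceil\frac{\log(\frac{n+1}{\epsilon})}{\log\rho}\right\rceil
\]
for any $\rho>1$, at one inversion and $O(\rho n^2\log(\rho n))$ other [flops] per iteration (Theorem \ref{thm:main});
\item[2)] deduces a deterministic certificate of $O(n^\omega(1+\log(1/\epsilon)/\log n))$ [flops], which is $O(n^\omega)$ for $\epsilon=n^{-O(1)}$ (Corollary \ref{cor:flops}). With the same matrix arithmetic on both sides, this saves a factor of order $\sqrt n\log n$ over \cite{eiqp} and at least $\log n$ over \cite{wu2025cubic,cls,brand,jkz};
\item[3)] gives a short-step variant for small $n$, with one Newton system per iteration as in \cite{eiqp}, whose convergence rate is between $2.3$ and $3.42$ times that in \eqref{eq:eiqp} (Theorem \ref{thm:short}).
\end{itemize}

\subsection{Notations}
The all-ones vector is $e$, $\col(x,y)$ stacks two vectors, and $x\odot y$ is their entrywise product. Quotients, square roots, absolute values, and inequalities of vectors are entrywise. The norm $\|\cdot\|$ is Euclidean, and $\log$ is the natural logarithm. Arithmetic is exact, as in \cite{eiqp}. A comparison, a scalar square root, or a scalar exponential counts as one operation; Remark \ref{rem:exp} removes the exponentials.

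\section{Problem formulations}
Consider the convex QP
\begin{equation}\label{eq:qp}
\min_z\ \tfrac12z^\top Qz+c^\top z\quad\text{s.t.}\quad Az\ge b,\quad z\ge0,
\end{equation}
with $Q=Q^\top\succeq0$ and $A\in\mathbb R^{n_b\times n_z}$. Feasibility is not assumed. Let $n=n_z+n_b$ and $m=n+1$.

\subsection{KKT condition and LCP formulation}
Let $x\in\mathbb R^n$ stack $z$ and the multiplier of $Az\ge b$. The Karush--Kuhn--Tucker (KKT) condition of \eqref{eq:qp} is the linear complementarity problem (LCP)
\begin{equation}\label{eq:lcp}
s=Mx+q,\quad x\odot s=0,\quad x,s\ge0,\qquad
M=\begin{bmatrix}Q&-A^\top\\A&0\end{bmatrix},\quad q=\begin{bmatrix}c\\-b\end{bmatrix}.
\end{equation}
The convergence analysis uses only that $x^\top Mx\ge0$ for all $x$, so it applies to every monotone LCP.

\subsection{Homogeneous LCP formulation}
Write $\bar x=\col(x,\tau)$ and $\bar s=\col(s,\kappa)$. The homogeneous LCP (HLCP) of \cite{andersen,eiqp} is
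\begin{equation}\label{eq:hlcp}
\bar s=\psi(\bar x)\triangleq\begin{bmatrix}Mx+q\tau\\-x^\top Mx/\tau-q^\top x\end{bmatrix},\qquad
\bar x\odot\bar s=0,\qquad\bar x,\bar s\ge0.
\end{equation}
The map $\psi$ is defined for $\tau>0$, is positively homogeneous of degree one, and satisfies $\bar x^\top\psi(\bar x)=0$. A \textit{solution} of \eqref{eq:hlcp} is a limit of positive pairs along which $\bar s-\psi(\bar x)\to0$. It is \textit{maximal complementary} if no solution has more positive entries.

The algorithm will average points on the graph of $\psi$. These averages lie in the set
\[
\K\triangleq\{(\bar x,\bar s):\ s=Mx+q\tau,\ \ \tau\ge0,\ \ g\triangleq-\kappa-q^\top x\ge0,\ \ x^\top Mx\le\tau g\}.
\]

\begin{lemma}\label{lem:cone}
i) $\K$ is a closed convex cone. A pair with $\tau>0$ lies in $\K$ if and only if $\bar s\le\psi(\bar x)$ with equality in the first $n$ rows.

ii) Any two points of $\K$ satisfy $\bar x^\top\bar s'+\bar x'^\top\bar s\le0$.
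\end{lemma}
\begin{proof}
The set $\K$ is a linear preimage of a rotated second-order cone, intersected with a subspace. For $\tau>0$, the inequality $x^\top Mx\le\tau g$ is the last row of $\bar s\le\psi(\bar x)$, and it implies $g\ge0$. This gives i). For ii), the Cauchy--Schwarz inequality for $M+M^\top\succeq0$ gives
\[
\bar x^\top\bar s'+\bar x'^\top\bar s=x^\top(M+M^\top)x'-\tau g'-\tau'g
\le2\sqrt{\tau g\tau'g'}-\tau g'-\tau'g\le0.\qedhere
\]
\end{proof}
In particular, every solution of \eqref{eq:hlcp} is a nonnegative point of $\K$, and is complementary by ii).

\subsection{A wide neighborhood of the central path}
Let $r\triangleq e-\psi(e)$, so that $e^\top r=m$. For $\mu>0$, define
\begin{equation}\label{eq:W}
\W(\mu)\triangleq\left\{(\bar x,\bar s)>0:\ \bar s-\psi(\bar x)=\mu r,\ \ \bar x^\top\bar s=m\mu,\ \ \bar x\odot\bar s\ge\tfrac{\mu}{4}e\right\}.
\end{equation}
The iterates of EIQP satisfy the same two equalities. The inequality is weaker than their centrality condition, but the argument of G\"uler and Ye \cite{guler} shows that it still leads to maximal complementarity.

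\begin{lemma}\label{lem:W}
Let $(\bar x,\bar s)\in\W(\mu)$, and let $(\bar x^*,\bar s^*)\in\K$ be nonnegative. Then $e^\top(\bar x+\bar s)\le m(1+\mu)$ and
\begin{equation}\label{eq:support}
\bar x^\top\bar s^*+\bar s^\top\bar x^*\le\mu\,r^\top\bar x^*,\qquad
(\bar x^*,\bar s^*)\le4(r^\top\bar x^*)\,(\bar x,\bar s).
\end{equation}
Hence any sequence of points of $\W(\mu_k)$ with $\mu_k\to0$ is bounded, and its limit points are maximal complementary solutions.
\end{lemma}
\begin{proof}
Since $\bar x^\top\psi(\bar x)=0$, the equalities in \eqref{eq:W} give $r^\top\bar x=m$. Apply Lemma \ref{lem:cone} ii) to $(\bar x,\bar s-\mu r)$, paired first with $(e,e-r)$ and then with $(\bar x^*,\bar s^*)$. This gives the bound on $e^\top(\bar x+\bar s)$ and the first inequality in \eqref{eq:support}. That inequality and $\bar s_i\ge\mu/(4\bar x_i)$ give $\bar x_i^*\le4(r^\top\bar x^*)\bar x_i$, and likewise for $\bar s_i^*$. A limit point is therefore a solution that is positive wherever some solution is positive.
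\end{proof}

\section{Long-step IPM algorithm for HLCP}\label{sec:alg}
This section shows how to move from $\W(\mu)$ to $\W(\mu/\rho)$ with one inversion. By homogeneity, it is enough to keep the residual fixed, multiply the gap by $\rho$, and then divide the resulting point by $\rho$.

At the current point $(\bar x,\bar s)\in\W(\mu)$, let $d=\sqrt{\bar x/\bar s}$ and $D=\mathrm{diag}(d_1,\dots,d_n)$, and set
\begin{equation}\label{eq:local}
\hat M=DMD,\qquad\hat q=d_mDq,\qquad\hat r=\sqrt\mu\,d\odot r,\qquad\nu=\sqrt{\bar x\odot\bar s/\mu}.
\end{equation}
Let $\hat\psi$ and $\hat\K$ be the map and the cone built from $(\hat M,\hat q)$. Substitution shows that $\hat\psi(y)=d\odot\psi(d\odot y)$, so \eqref{eq:W} becomes
\begin{equation}\label{eq:nu}
\nu-\hat\psi(\nu)=\hat r,\qquad\hat r^\top\nu=\|\nu\|^2=m,\qquad\nu\ge\tfrac12e.
\end{equation}
The matrix $\hat M$ is monotone, so $B=(I+\hat M)^{-1}$ exists. For $v\in\mathbb R^m$, write $v-\hat r=\col(\xi,\xi_0)$ with $\xi\in\mathbb R^n$, and let
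\begin{equation}\label{eq:P}
p(\tau)=\col(B\xi-\tau B\hat q,\ \tau),\qquad\chi(\tau)=p(\tau)^\top\big(p(\tau)-v+\hat r\big).
\end{equation}
The function $\chi$ is a quadratic with leading coefficient $1+\|B\hat q\|^2$. Define $P(v)$ to be $p(\tau)$ at the larger root of $\chi$.

The method is stated in Algorithms \ref{alg:outer} and \ref{alg:inner}. The inner loop holds a pair $(u,w)$ with $u\odot w=4\rho e$ and accumulates its mismatch $f$ with the model. Coordinate $i$ has a clock $\theta_i$ that runs at speed $u_i+w_i+|f_i|$, and it is refreshed when the clock reaches $1$. Large coordinates are thus refreshed often, and each step uses at most one column of $B$.

\begin{algorithm}[H]
\caption{Long-step IPM for HLCP \eqref{eq:hlcp}}\label{alg:outer}
\textbf{Input}: $(M,q)$, $\rho>1$, and $\epsilon\in(0,1]$. Let $\mathcal N=\lceil\log(m/\epsilon)/\log\rho\rceil$.\\
\textbf{Initialize}: scale $(M,q)$ by \eqref{eq:scale}; $r\leftarrow e-\psi(e)$, $\bar x\leftarrow e$, $\bar s\leftarrow e$, $\mu\leftarrow1$.\\
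\textbf{for} $k=1,\dots,\mathcal N$ \textbf{do}
\begin{enumerate}
\item form \eqref{eq:local} and $B\leftarrow(I+\hat M)^{-1}$;
\item obtain $p^\av$ from Algorithm \ref{alg:inner};
\item $\alpha\leftarrow(\rho-1)m/(\hat r^\top p^\av-m)$;
\item $\bar x\leftarrow\frac{\sqrt\mu}{\rho}\,d\odot(\alpha p^\av+(1-\alpha)\nu)$;
\item $\mu\leftarrow\mu/\rho$, and then $\bar s\leftarrow\psi(\bar x)+\mu r$;
\end{enumerate}
\textbf{end}; \textbf{return} $(\bar x,\bar s)$.
\end{algorithm}

\begin{algorithm}[H]
\caption{Clock-driven recentering}\label{alg:inner}
\textbf{Input}: $B$, $\hat q$, $\hat r$, and $\rho$. Let $T=\lceil(20\rho+7)\,m\log(12\rho m)\rceil$.\\
\textbf{Initialize}: $u\leftarrow2\sqrt\rho\,e$, $w\leftarrow2\sqrt\rho\,e$; $a,\theta,p^\Sigma\leftarrow0\in\mathbb R^m$; $H\leftarrow0$.\\
\textbf{for} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item $v\leftarrow u+w$, $\ p\leftarrow P(v)$, $\ f\leftarrow u-p$;
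\item $h\leftarrow\min_i\,(1-\theta_i)/(v_i+|f_i|)$, and let $j$ be the first minimizing index;
\item $a\leftarrow a-hf$, $\ \theta\leftarrow\theta+h(v+|f|)$, $\ p^\Sigma\leftarrow p^\Sigma+hp$, $\ H\leftarrow H+h$;
\item $\theta_j\leftarrow0$, $\ u_j\leftarrow2\sqrt\rho\exp(a_j)$, $\ w_j\leftarrow4\rho/u_j$;
\end{enumerate}
\textbf{end}; \textbf{return} $p^\av=p^\Sigma/H$.
\end{algorithm}

\subsection{Convergence analysis}
The first lemma shows that $P$ splits any vector into a pair with residual $\hat r$ (cf.\ \cite{odonoghue}).

\begin{lemma}\label{lem:P}
For every $v\in\mathbb R^m$, the roots of $\chi$ are real, and $p=P(v)$ satisfies
\[
(p,\ v-p-\hat r)\in\hat\K,\qquad p^\top(v-p)=\hat r^\top p.
\]
\end{lemma}
\begin{proof}
Let $x(\tau)=B\xi-\tau B\hat q$. Then $\xi-x(\tau)=\hat Mx(\tau)+\hat q\tau$, so the pair $(p(\tau),v-p(\tau)-\hat r)$ satisfies the linear equation of $\hat\K$ for every $\tau$. For this pair,
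\[
g(\tau)=\tau-\xi_0-\hat q^\top x(\tau),\qquad\chi(\tau)=\tau g(\tau)-x(\tau)^\top\hat Mx(\tau).
\]
The function $g$ is affine with slope $1+\hat q^\top B\hat q\ge1$. Let $\tau_0$ be the larger of $0$ and the zero of $g$. Then $\tau_0g(\tau_0)=0$, so $\chi(\tau_0)\le0$. The larger root $\tau$ of $\chi$ is therefore real and at least $\tau_0$. At this root, $\tau\ge0$, $g(\tau)\ge0$, and $x(\tau)^\top\hat Mx(\tau)=\tau g(\tau)$, which proves membership in $\hat\K$. The stated equality is $\chi(\tau)=0$.
\end{proof}

A superscript $t$ denotes the vectors in Step 1 of the $t$th pass of Algorithm \ref{alg:inner}, and $h_t$ denotes the length of that pass. From now on, $a$ and $H=\sum_th_t$ denote final values.

\begin{lemma}\label{lem:pass}
Every pass satisfies
\begin{align}
\hat r^\top p^t&=4\rho m+(f^t)^\top(u^t-w^t)-\|f^t\|^2,\label{eq:gap}\\
\|v^t\|_1&\le2(\hat r^\top p^t+m).\label{eq:l1}
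\end{align}
\end{lemma}
\begin{proof}
We omit the superscripts. Since $p=u-f$ and $v-p=w+f$, Lemma \ref{lem:P} gives $\hat r^\top p=(u-f)^\top(w+f)$. As $u^\top w=4\rho m$, this is \eqref{eq:gap}. Lemma \ref{lem:cone} ii), applied to the points $(p,v-p-\hat r)$ and $(\nu,\nu-\hat r)$ of $\hat\K$, gives $\nu^\top v\le\hat r^\top p+\hat r^\top\nu$. Then \eqref{eq:l1} follows from \eqref{eq:nu} and $v>0$.
\end{proof}

The next lemma is the central estimate. It shows that the error caused by holding $(u_i,w_i)$ between refreshes is absorbed by the term $\|f^t\|^2$ in \eqref{eq:gap}.

\begin{lemma}\label{lem:energy}
Let $\Phi(a)\triangleq4\sqrt\rho\sum_i\cosh a_i$. Then
\begin{equation}\label{eq:energy}
\Phi(a)-\Phi(0)+\sum_{t=1}^Th_t\left(\hat r^\top p^t+\tfrac14\|f^t\|^2\right)\le4\rho mH.
\end{equation}
\end{lemma}
\begin{proof}
Step 2 keeps $0\le\theta\le e$ and $h_t\ge0$. Fix a coordinate $i$, and divide the passes into consecutive runs by cutting after each pass with $j=i$. The last run may end without a refresh.

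Within one run $R$, the values $u_i,w_i,v_i$ used in Step 1 are constant, and $v_i$ equals the $i$th term of $\Phi$ at the start of $R$. The clock starts at $0$ and does not exceed $1$, so
\[
\sum_{t\in R}h_t\,(v_i+|f_i^t|)\le1.
\]
Hence $\Delta\triangleq\sum_{t\in R}h_tf_i^t$ satisfies $|\Delta|\le1$. By the Cauchy--Schwarz inequality,
\[
v_i\Delta^2\le\Big(v_i\sum_{t\in R}h_t\Big)\sum_{t\in R}h_t(f_i^t)^2\le\sum_{t\in R}h_t(f_i^t)^2.
\]
For $|y|\le1$, we have $\exp(y)\le1+y+(\exp(1)-2)y^2\le1+y+\frac34y^2$. During $R$, the $i$th term of $\Phi$ therefore changes by
\begin{align*}
u_i\exp(-\Delta)+w_i\exp(\Delta)-v_i&\le-\Delta(u_i-w_i)+\tfrac34v_i\Delta^2\\
&\le\sum_{t\in R}h_t\left(-f_i^t(u_i^t-w_i^t)+\tfrac34(f_i^t)^2\right).
\end{align*}
Summing over all runs and coordinates and substituting \eqref{eq:gap} gives \eqref{eq:energy}.
\end{proof}

Let $u^\av,w^\av,f^\av,p^\av$ be the averages over all passes with weights $h_t/H$.

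\begin{lemma}\label{lem:average}
The averages satisfy
\[
\hat r^\top p^\av\le4\rho m,\qquad\|f^\av\|_\infty\le\tfrac12,\qquad u^\av\odot w^\av\ge4\rho e.
\]
\end{lemma}
\begin{proof}
Each pass resets a clock whose value is $1$, so the clocks advance by at least $T$ in total. Using \eqref{eq:l1} and $\|f\|_1\le\frac12\|f\|^2+\frac m2$, and then \eqref{eq:energy} with $\Phi(a)\ge\Phi(0)$, we obtain
\[
T\le\sum_th_t\big(\|v^t\|_1+\|f^t\|_1\big)
\le2\sum_th_t\left(\hat r^\top p^t+\tfrac14\|f^t\|^2\right)+\tfrac52mH
\le\left(8\rho+\tfrac52\right)mH.
\]
By the choice of $T$,
\begin{equation}\label{eq:H}
H\ge\tfrac52\log(12\rho m)>4,
\end{equation}
so the averages are well defined. The first claim follows from \eqref{eq:energy} and $\Phi(a)\ge\Phi(0)$.

By \eqref{eq:l1}, $\hat r^\top p^t\ge-m$. Thus \eqref{eq:energy} also gives
\[
2\sqrt\rho\exp(\|a\|_\infty)\le\Phi(a)\le4\sqrt\rho\,m+(4\rho+1)mH,
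\]
and so $\exp(\|a\|_\infty)\le2m+\frac52\rho mH\le3\rho mH$. The tangent bound $\log H\le\log10-1+H/10$, the inequality $30/\exp(1)<12$, and \eqref{eq:H} now yield
\[
\|a\|_\infty\le\log(12\rho m)+\tfrac1{10}H\le\tfrac12H.
\]
As $f^\av=-a/H$, the second claim follows. The third follows from $u^t\odot w^t=4\rho e$ and the Cauchy--Schwarz inequality.
\end{proof}

The remaining mismatch is no larger than the entries of $\nu$. Mixing with $\nu$ therefore restores positivity, and the mixing weight can be used to fix the gap exactly.

\begin{lemma}\label{lem:step}
If $(\bar x,\bar s)\in\W(\mu)$, then Steps 1--5 of Algorithm \ref{alg:outer} are well defined and produce a point of $\W(\mu/\rho)$.
\end{lemma}
\begin{proof}
For $\beta\in(0,\frac12]$, let
\[
\hat x(\beta)=\beta p^\av+(1-\beta)\nu,\qquad s'(\beta)=\beta(w^\av+f^\av)+(1-\beta)\nu.
\]
Since $p^\av=u^\av-f^\av$, $\|f^\av\|_\infty\le\frac12$, and $\nu\ge\frac12e$,
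\[
\hat x(\beta)\ge\beta u^\av+(\tfrac12-\beta)e>0,\qquad s'(\beta)\ge\beta w^\av+(\tfrac12-\beta)e>0.
\]
By Lemma \ref{lem:P} and \eqref{eq:nu}, the pair $(\hat x(\beta),s'(\beta)-\hat r)$ is a convex combination of points of $\hat\K$. Lemma \ref{lem:cone} i) then gives $\hat s(\beta)\triangleq\hat\psi(\hat x(\beta))+\hat r\ge s'(\beta)$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:average},
\begin{equation}\label{eq:products}
\sqrt{\hat x_i(\beta)\hat s_i(\beta)}\ge\beta\sqrt{u_i^\av w_i^\av}+\tfrac12-\beta\ge\tfrac12+\beta(2\sqrt\rho-1).
\end{equation}
Moreover, $\hat x^\top\hat\psi(\hat x)=0$ gives
\begin{equation}\label{eq:lineargap}
\hat x(\beta)^\top\hat s(\beta)=\hat r^\top\hat x(\beta)=m+\beta(\hat r^\top p^\av-m).
\end{equation}

At $\beta=\frac12$, \eqref{eq:products} shows that \eqref{eq:lineargap} is at least $\rho m$. Together with Lemma \ref{lem:average}, this gives
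\[
2(\rho-1)m\le\hat r^\top p^\av-m\le(4\rho-1)m.
\]
So $\alpha$ is well defined, and $\frac{\rho-1}{4\rho-1}\le\alpha\le\frac12$. At $\beta=\alpha$, the gap \eqref{eq:lineargap} equals $\rho m$, and the right side of \eqref{eq:products} is at least
\[
\frac12+\frac{\rho-1}{2\sqrt\rho+1}\ge\frac12+\frac{\rho-1}{2\sqrt\rho+2}=\frac{\sqrt\rho}{2}.
\]

By \eqref{eq:local} and homogeneity, Steps 4 and 5 return
\[
\bar x^+=\frac{\sqrt\mu}{\rho}\,d\odot\hat x(\alpha),\qquad\bar s^+=\frac{\sqrt\mu}{\rho}\,\frac{\hat s(\alpha)}{d}.
\]
This pair is positive. Its residual is $(\mu/\rho)r$, its gap is $m\mu/\rho$, and each of its products is at least $\mu/(4\rho)$.
\end{proof}

\subsection{Scaling and initialization strategy}
The initial scaling is that of \cite{eiqp}:
\begin{equation}\label{eq:scale}
(M,q)\leftarrow(M,q)/\sigma,\qquad\sigma=\max\{1,\psi_1(e),\dots,\psi_m(e)\}.
\end{equation}
Afterwards $r=e-\psi(e)\ge0$, so $\|r\|\le e^\top r=m$. The initial point $(e,e)$ lies in $\W(1)$.

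\subsection{Exact iteration complexity}
\begin{theorem}\label{thm:main}
For every monotone LCP \eqref{eq:lcp}, every $\rho>1$, and every $\epsilon\in(0,1]$, the $k$th iterate of Algorithm \ref{alg:outer} lies in $\W(\rho^{-k})$. The conditions
\begin{equation}\label{eq:tol}
\|\bar s-\psi(\bar x)\|\le\epsilon,\qquad\bar x^\top\bar s\le\epsilon,
\end{equation}
which define an $\epsilon$-approximate maximal complementary solution in \cite{eiqp}, first hold together after exactly
\[
\mathcal N=\left\lceil\frac{\log(\frac{n+1}{\epsilon})}{\log\rho}\right\rceil
\]
iterations. Each iteration requires one $n\times n$ inversion and a data-independent number, $O(\rho n^2\log(\rho m))$, of other [flops].
\end{theorem}
\begin{proof}
The first statement follows from Lemma \ref{lem:step} by induction. The $k$th gap therefore equals $m\rho^{-k}$, and the $k$th residual has norm $\rho^{-k}\|r\|\le m\rho^{-k}$. So \eqref{eq:tol} holds if and only if $m\rho^{-k}\le\epsilon$, that is, $k\ge\mathcal N$.

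The vector $B\hat q$ and the first value of $B\xi$ cost $O(n^2)$ [flops]. A pass of Algorithm \ref{alg:inner} changes only the entry $v_j$, so $B\xi$ is updated by adding a multiple of the $j$th column of the $n\times m$ matrix $[B\ \ 0]$. This update and the evaluation of $P(v)$ by \eqref{eq:P} take $10n+O(1)$ [flops], and the rest of the pass takes $12m+O(1)$. There are exactly $T$ passes. Apart from the inversion, the other steps of Algorithm \ref{alg:outer} cost $O(n^2)$. None of these counts depends on the data.
\end{proof}

\section{Algorithm implementation}
\subsection{Computing the inverse}\label{sec:inverse}
The symmetric part of $I+\hat M$ is positive definite, and this property passes to principal submatrices and Schur complements. Recursive block inversion \cite{strassen} therefore needs no pivoting. It takes a fixed number, $O(n^\omega)$, of [flops] whenever matrix multiplication does, for any $\omega>2$.

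With classical arithmetic, the structure of \eqref{eq:lcp} can be used. Let $\hat Q$ and $\hat A$ be the blocks of $\hat M$, and let $C=I+\hat Q+\hat A^\top\hat A=LL^\top$ be a Cholesky factorization. Then
\[
B=\begin{bmatrix}C^{-1}&C^{-1}\hat A^\top\\-\hat AC^{-1}&I-\hat AC^{-1}\hat A^\top\end{bmatrix}.
\]
To leading order, $L$ and $C^{-1}$ together cost $n_z^3$ [flops]. The matrices $C$, $V=L^{-1}\hat A^\top$, and $L^{-\top}V$ cost $n_z^2n_b$ each, and $V^\top V$ costs $n_zn_b^2$. The total is at most $n^3+O(n^2)$.

\begin{remark}\label{rem:exp}
Exact exponentials are not needed. Step 4 of Algorithm \ref{alg:inner} multiplies $u_j$ by $\exp(-\Delta)$, with $|\Delta|\le1$ as in Lemma \ref{lem:energy}. A Taylor polynomial of degree $O(\log T)$ gives instead $\exp(-\Delta+\varepsilon)$ with $|\varepsilon|\le\Delta^2/(100T)$. The margin between $\exp(1)-2$ and $\frac34$ absorbs this error, so \eqref{eq:energy} holds with $a$ replaced by a vector within $0.01$ of it in each entry. The margin between $\log(30/\exp(1))$ and $\log12$ absorbs that shift in Lemma \ref{lem:average}. The added cost is $O(n)$ per pass for the values of $\rho$ used below.
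\end{remark}

\subsection{Infeasibility reporting criteria}
The test of \cite{eiqp} is kept: report that \eqref{eq:lcp} is infeasible if $\tau<\kappa$, and otherwise return $x/\tau$. If \eqref{eq:lcp} is solvable, then \eqref{eq:hlcp} has a solution with $\tau^*>0$; if it is infeasible, there is one with $\kappa^*>0$ \cite[Thm.\ 1]{andersen}. In the first case, \eqref{eq:support} gives
\[
\tau\ge\frac{\tau^*}{4r^\top\bar x^*},\qquad\kappa\le\frac{\mu\,r^\top\bar x^*}{\tau^*}.
\]
In the second case, the same bounds hold with the roles of $\tau$ and $\kappa$ exchanged. The test is therefore correct once $\sqrt\mu<\max(\tau^*,\kappa^*)/(2r^\top\bar x^*)$. As for EIQP, this threshold depends on the problem, whereas the cost of reaching a given $\mu$ does not.

\subsection{Execution time certificate}
The factor $\rho$ can be increased until the inner loop costs almost as much as the inversion.

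\begin{corollary}\label{cor:flops}
i) Suppose that $n\times n$ matrices can be multiplied in $O(n^\omega)$ [flops] for a fixed $\omega\in(2,3]$. With $\rho=\max\{2,m^{(\omega-2)/2}\}$, Algorithm \ref{alg:outer} attains \eqref{eq:tol} in a data-independent number
\[
O\!\left(n^\omega\left(1+\frac{\log(1/\epsilon)}{\log(n+1)}\right)\right)
\]
of [flops]. For $\epsilon=n^{-O(1)}$, it uses $O(1)$ inversions and $O(n^\omega)$ [flops].

ii) For QP \eqref{eq:qp}, with classical arithmetic and $\rho=\max\{2,m/\log^2m\}$, each iteration costs at most $(1+o(1))n^3$ [flops]. If $\epsilon\ge(\log m)^4/m$, then $\mathcal N\le2$, and the total is at most $(2+o(1))n^3$.
\end{corollary}
\begin{proof}
In i), the work outside the inversion is $O(m^{1+\omega/2}\log m)=o(n^\omega)$ per iteration, and
\[
\mathcal N\le1+\frac{2}{\omega-2}\left(1+\frac{\log(1/\epsilon)}{\log m}\right).
\]
In ii), that work is $O(m^3/\log m)$, and the condition on $\epsilon$ gives $\rho^2\ge m/\epsilon$. Theorem \ref{thm:main} and Subsection \ref{sec:inverse} complete the proof.
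\end{proof}

\subsection{A short-step variant for small problems}
The constant in $T$ makes Algorithm \ref{alg:outer} expensive for small $n$. In that range, \eqref{eq:eiqp} can be improved by keeping the Newton matrix of EIQP and using the square-root direction of Darvay \cite{darvay}, which is also used in \cite{wu2025direct}.

Let $\lambda=1/\sqrt{2m}$ and $\pi_k=(1+\lambda)^{-2k}$. Apply \eqref{eq:scale} and start from $(e,e)$. At the $k$th iterate, $k\ge0$, put $\bar r=\bar s-\psi(\bar x)$ and solve
\begin{subequations}\label{eq:short}
\begin{align}
\bar s\odot d_{\bar x}+\bar x\odot d_{\bar s}&=\zeta\triangleq2\big(\sqrt{\pi_{k+1}\,\bar x\odot\bar s}-\bar x\odot\bar s\big),\label{eq:shorta}\\
d_{\bar s}-\nabla\psi(\bar x)d_{\bar x}&=-\eta\bar r,\qquad\eta\triangleq-e^\top\zeta/(\bar x^\top\bar s).\label{eq:shortb}
\end{align}
\end{subequations}
Then set $\bar x^+=\bar x+d_{\bar x}$ and $\bar s^+=\psi(\bar x^+)+(1-\eta)\bar r$. The system has a unique solution because $y^\top\nabla\psi(\bar x)y\ge0$ for all $y$ and all $\bar x>0$ \cite[Lemma 3]{eiqp}.

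\begin{theorem}\label{thm:short}
The $k$th iterate of \eqref{eq:short} lies in $\W(\mu)$ for some $\mu\in(0,\pi_k]$. Hence \eqref{eq:tol} holds after the data-independent number
\[
\left\lceil\frac{\log(\frac{n+1}{\epsilon})}{2\log\big(1+\frac{1}{\sqrt{2(n+1)}}\big)}\right\rceil
\]
of full Newton steps.
\end{theorem}
\begin{proof}
We prove the first statement by induction, together with
\begin{equation}\label{eq:defect}
\bar x\odot\bar s=\pi_k(e-\delta),\qquad\delta\ge0,\qquad e^\top\delta\le\tfrac34.
\end{equation}
Both hold for $k=0$. Assume that they hold at $k$, and let $v=\sqrt{\bar x\odot\bar s/\pi_{k+1}}$ and $y=e-\sqrt{e-\delta}\ge0$. By convexity, $1-\sqrt{1-t}\le\frac23t$ on $[0,\frac34]$, so $\|y\|_1\le\frac12$. Since $e-v=(1+\lambda)y-\lambda e$,
\begin{equation}\label{eq:prox}
\|e-v\|^2\le(1+\lambda)^2\|y\|_1^2-2\lambda(1+\lambda)\|y\|_1+\tfrac12\le\tfrac34.
\end{equation}
The last inequality holds because the middle expression is convex in $\|y\|_1$ and takes the values $\frac12$ and $\frac12+\frac14(1+\lambda)(1-3\lambda)$ at $0$ and $\frac12$.

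Differentiating $\bar x^\top\psi(\bar x)=0$ gives $\bar x^\top\nabla\psi(\bar x)=-\psi(\bar x)^\top$. Multiplying \eqref{eq:shortb} by $\bar x^\top$ thus gives $\bar x^\top d_{\bar s}+\psi(\bar x)^\top d_{\bar x}=e^\top\zeta$. Subtracting this from the sum of the rows of \eqref{eq:shorta} gives $\bar r^\top d_{\bar x}=0$. By \eqref{eq:shortb} again,
\[
\gamma\triangleq d_{\bar x}^\top d_{\bar s}=d_{\bar x}^\top\nabla\psi(\bar x)d_{\bar x}\ge0.
\]
The vectors $v\odot d_{\bar x}/\bar x$ and $v\odot d_{\bar s}/\bar s$ have sum $2(e-v)$ and inner product $\gamma/\pi_{k+1}$. Let $u$ be half their difference. Then
\[
\|u\|^2+\frac{\gamma}{\pi_{k+1}}=\|e-v\|^2,\qquad
\bar x^+=\frac{\bar x}{v}\odot(e+u),\qquad\bar s+d_{\bar s}=\frac{\bar s}{v}\odot(e-u).
\]
By \eqref{eq:prox}, $\|u\|<1$, so $\bar x^+>0$.

Next, $\bar s^+=\bar s+d_{\bar s}+E$, where $E=\psi(\bar x^+)-\psi(\bar x)-\nabla\psi(\bar x)d_{\bar x}$. The first $n$ entries of $E$ vanish, and the identities for $\psi$ give $(\bar x^+)^\top E=-\gamma$. Hence
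\[
\bar x^+\odot\bar s^+=\pi_{k+1}(e-\delta^+),\qquad\delta^+=u\odot u+\col(0,\gamma/\pi_{k+1})\ge0,
\]
with $e^\top\delta^+=\|e-v\|^2\le\frac34$. This proves \eqref{eq:defect} at $k+1$, and also $\bar s^+>0$.

Finally, $\bar r=\mu r$ and $\bar r^\top d_{\bar x}=0$ give $r^\top\bar x^+=r^\top\bar x=m$. With $\mu^+=(1-\eta)\mu$, the new residual is $\mu^+r$, so the new gap is $m\mu^+$. All new products lie in $[\pi_{k+1}/4,\pi_{k+1}]$. Thus $0<\mu^+\le\pi_{k+1}$, and the new point lies in $\W(\mu^+)$. The stated count is the least $k$ with $m\pi_k\le\epsilon$.
\end{proof}

The ratio of the denominator in Theorem \ref{thm:short} to that in \eqref{eq:eiqp} increases with $n$, from about $2.34$ at $n=1$ to the limit $\sqrt2/0.414213\approx3.41$.

\section{Numerical comparison of the certificates}
Table \ref{tab} evaluates the three certificates. Its entries come from the formulas above and are not measured timings. A Newton iteration is charged $\frac23n^3$ [flops], and an iteration of Algorithm \ref{alg:outer} is charged $n^3+22mT$. On this count, the short-step variant is preferable up to about $n=10^3$, and Algorithm \ref{alg:outer} beyond that size. The two-iteration regime of Corollary \ref{cor:flops} ii) is asymptotic and becomes economical only at much larger $n$.

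\begin{table}[H]
\centering
\caption{Certified iterations and leading-order [flops] for $\epsilon=10^{-6}$}\label{tab}
\begin{tabular}{ccccccc}
\toprule
&\multicolumn{2}{c}{EIQP \cite{eiqp}}&\multicolumn{2}{c}{Theorem \ref{thm:short}}&\multicolumn{2}{c}{Theorem \ref{thm:main}, $\rho=4$}\\
$n$&iterations&[flops]$/n^3$&iterations&[flops]$/n^3$&iterations&[flops]$/n^3$\\
\midrule
$10^2$&438&292&136&91&14&2334\\
$10^3$&1573&1049&469&313&15&325\\
$10^4$&5548&3699&1635&1090&17&60\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
One matrix inversion, followed by $O(\rho n\log(\rho n))$ single-column steps, divides the gap and the residual of the homogeneous model by exactly $\rho$. At inverse-polynomial tolerance, convex QP and monotone LCP therefore have a deterministic execution time certificate of $O(n^\omega)$ [flops], the order of a direct linear solve.

The analysis assumes exact arithmetic and a dense inverse. Two questions remain: \textit{i)} what word length preserves the certificate in finite precision; and \textit{ii)} whether a constant number of factorizations is also the dominant cost for the banded matrices of long-horizon MPC.

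\begin{thebibliography}{99}
\bibitem{wu2025cubic} L. Wu and R. D. Braatz, ``A quadratic programming algorithm with $O(n^3)$ time complexity,'' arXiv:2507.04515, 2025.
\bibitem{wu2025direct} L. Wu and R. D. Braatz, ``A direct optimization algorithm for input-constrained MPC,'' \emph{IEEE Trans. Autom. Control}, vol. 70, no. 2, pp. 1366--1373, 2025.
\bibitem{eiqp} L. Wu, W. Xiao, and R. D. Braatz, ``EIQP: Execution-time-certified and infeasibility-detecting QP solver,'' arXiv:2502.07738, 2025.
\bibitem{andersen} E. D. Andersen and Y. Ye, ``On a homogeneous algorithm for the monotone complementarity problem,'' \emph{Math. Program.}, vol. 84, pp. 375--399, 1999.
\bibitem{kmy} M. Kojima, S. Mizuno, and A. Yoshise, ``A polynomial-time algorithm for a class of linear complementarity problems,'' \emph{Math. Program.}, vol. 44, pp. 1--26, 1989.
\bibitem{anstreicher} K. M. Anstreicher, ``Linear programming in $O([n^3/\ln n]L)$ operations,'' \emph{SIAM J. Optim.}, vol. 9, no. 4, pp. 803--812, 1999.
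\bibitem{cls} M. B. Cohen, Y. T. Lee, and Z. Song, ``Solving linear programs in the current matrix multiplication time,'' \emph{J. ACM}, vol. 68, no. 1, 2021.
\bibitem{brand} J. van den Brand, ``A deterministic linear program solver in current matrix multiplication time,'' in \emph{Proc. SODA}, 2020, arXiv:1910.11957.
\bibitem{jkz} S. Jiang, R. Kyng, and G. Z\"ocklein, ``Solving linear programs in truly matrix multiplication time,'' arXiv:2612.24403, 2026.
\bibitem{strong} ``Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations,'' arXiv:2612.15390, 2026.
\bibitem{odonoghue} B. O'Donoghue, ``Operator splitting for a homogeneous embedding of the linear complementarity problem,'' \emph{SIAM J. Optim.}, vol. 31, no. 3, pp. 1999--2023, 2021.
\bibitem{kivinen} J. Kivinen and M. K. Warmuth, ``Exponentiated gradient versus gradient descent for linear predictors,'' \emph{Inf. Comput.}, vol. 132, no. 1, pp. 1--63, 1997.
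\bibitem{tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 9, pp. 1680--1685, 2007.
\bibitem{guler} O. G\"uler and Y. Ye, ``Convergence behavior of interior-point algorithms,'' \emph{Math. Program.}, vol. 60, pp. 215--228, 1993.
\bibitem{strassen} V. Strassen, ``Gaussian elimination is not optimal,'' \emph{Numer. Math.}, vol. 13, pp. 354--356, 1969.
\bibitem{darvay} Zs. Darvay, ``New interior point algorithms in linear programming,'' \emph{Adv. Model. Optim.}, vol. 5, no. 1, pp. 51--92, 2003.
\end{thebibliography}
\end{document}
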